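\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Free mobility and optimal community size:\\ Tiebout in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiebout assumed that communities settle at their optimal size. We derive this, asymptotically in the dimension $d$ of the preference space, in the benchmark model of Savvateev, Sorokin and Weber, where an agent pays her Euclidean distance to a community's program and an equal share of a fixed cost. The population is uniform and the programs form an arbitrary periodic pattern. Suppose that no small group, drawn from any number of communities, can gain by moving into another one. Then all but a vanishing share of agents live in communities of at least $1-o(1)$ times the socially optimal size, and this threshold is sharp. If also no entrant can collect more than $1+o(1)$ times the fixed cost, all but a vanishing share live in communities of $1\pm o(1)$ times the optimal size. Such equilibria exist. Both conclusions fail on the line. The size bounds, though not the existence results, extend to compactly supported, almost everywhere continuous densities when the fixed cost and the per capita cost tend to zero. The proofs rest on a geometric inequality that compares spatial demand with logit demand.
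\end{abstract}

\section{Introduction}

Does free mobility produce the right number of communities? Tiebout \cite{T} secured a positive answer by postulating that communities move toward an optimal size. Savvateev, Sorokin and Weber \cite{SSW} proved that with multidimensional preferences an equilibrium exists for \emph{any} prescribed number of active communities. They regard Tiebout's postulate as naive, and observe that the number of communities has to be determined by entry or by collective deviations. They leave entry aside. For deviations they introduce \emph{strong stability}: no small group of possibly very different agents can migrate to its mutual benefit. They do not compare the stable sizes with the optimal one.

In one dimension their scepticism is justified. Let agents have unit density on the line, let the fixed cost be $g$, and space the communities $m$ apart. The optimal size is $m^*=2\sqrt g$. An incumbent that cuts its fee by a small $t$ has $m+t$ members, so the arrangement is strongly stable when $m>\sqrt g$. An entrant that undercuts the incumbents by $t$ attracts $m/2+t$ agents, plus $m/2$ for each incumbent it displaces. It follows that every size between $0.5\,m^*$ and $1.7\,m^*$ survives both migration and entry.

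We show that in the benchmark model of \cite{SSW} this interval shrinks to the single point $m^*$ as the dimension grows. Small migrations rule out communities that are too small, and entry rules out those that are too large. Nobody in the model knows the optimum or aims at it, and we impose no symmetry among the programs within a period. Tiebout's postulate is therefore a theorem about preferences with many dimensions.

\subsection*{Literature Review}

Bewley \cite{B} gave the classical examples of inefficient Tiebout equilibria. Explicit comparisons of stable and efficient sizes have mostly been one-dimensional. Alesina and Spolaore \cite{AS} find too many countries on an interval, and Bogomolnaia et al.\ \cite{BLSW} characterize the stable partitions of an interval; see also Jehiel and Scotchmer \cite{JS}. Dr\`eze et al.\ \cite{DLSW} study a uniform population on the whole plane and show that the core with transfers is empty. Loeper \cite{L} obtains optimality of free mobility when group externalities are logarithmic in size, which equal sharing of a fixed cost is not. Hansen and Telelis \cite{HT} bound the inefficiency of equilibria with equal sharing in finite metric spaces, up to constant factors.

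Industrial organization has the same question. On Salop's circle \cite{S} there are twice as many firms as is optimal, while with logit demand free entry is nearly optimal \cite{APT2}. Logit demand can be generated by an address model with specially chosen locations and density \cite{APT1}. In our model the density is flat, the locations are arbitrary, and logit demand appears as the extremal case of an inequality. The use of Brunn--Minkowski theory to study demand goes back to Caplin and Nalebuff \cite{CN}.

The closest geometric work is by Novaga and Song \cite{NS}. They prove that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of the same volume. By Cauchy--Schwarz, their lower bound gives the infinitesimal form of our Theorem \ref{logit} for lattices with equal fees. We need individual cells of arbitrary arrangements, unequal fees and finite fee cuts. Our averaging over Voronoi cells in Claim \ref{lattice} is of the same kind as their upper bound. The other facts we use about random lattices are due to Siegel \cite{Si}, Rogers \cite{R}, and Ordentlich, Regev and Weiss \cite{ORW}.

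\subsection*{Model Description and Results Preview}

Newcomers lower a community's fee, and a lower fee attracts newcomers. A community is thus stable only if the elasticity of demand for it is at most one. To bound its size from below we must bound this elasticity from below.

The isoperimetric inequality does so, but loses a factor of two. It allows the marginal agent's second choice to lie directly opposite her first. Theorem \ref{logit} recovers the factor: in high dimension, with fees and sizes in the relevant range, almost every community faces demand at least as elastic as a logit demand. That logit demand has unit elasticity exactly at the socially optimal size, which gives the stability threshold (Theorem \ref{stable}). The same inequality shows that an entrant placed near a community that is too large can cover its cost (Theorem \ref{entry}).

Section 2 sets out the uniform economy and the demand inequality. Section 3 introduces other densities. Section 4 contains the results on stability and entry. All proofs are in the Appendix.

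\section{Basic model}

Agents are spread over $\R^d$, $d\ge2$, according to a multiple $\mu$ of Lebesgue measure. An \emph{arrangement} is a locally finite family of distinct programs $x_k\in\R^d$ with fees $p_k\geq 0$, invariant under some full-rank lattice of translations. The period may be arbitrarily large. Population shares and per capita quantities are computed over one period. Put
\[
c_k(x)=|x-x_k|+p_k,\qquad u=\min_k c_k,\qquad S_k=\{c_k=u\},\qquad m_k=\mu(S_k).
\]
Indifferent agents form a null set; this is the hyperbola property of \cite{SSW}. Each community has fixed cost $g$. The arrangement is an \emph{equilibrium} if $m_k>0$ and $p_k=g/m_k$ for all $k$.

We choose units so that
\[
g=1\qquad\text{and}\qquad \mu(B(r))=(r/d)^d,
\]
where $B(r)$ is the ball of radius $r$ about the origin. This loses no generality. If the density is $f$ and $\omega_d$ is the volume of the unit ball, take
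\[
m_0(f,g)=(\omega_df)^{1/(d+1)}(gd)^{d/(d+1)}
\]
as the unit of mass, and $g/m_0$ as the unit of length and of fees. Note that $\mu(B(d+s))\le e^s$.

Let $q$ be the infimum of the mean distance to the nearest program, over periodic sets with one program per unit mass. The classical bounds of Zador \cite{Z} give $d^2/(d+1)\le q\le d$. Indeed, at most a share $(r/d)^d$ of the agents is within distance $r$ of a program, and independent uniform programs on a large torus give a mean distance tending to $d\,\Gamma(1+1/d)$. By scaling, a planner who opens one community per $m$ agents can at best approach the per capita cost $qm^{1/d}+1/m$. The \emph{optimal size} $m^*$ minimizes this expression, and $W^*$ denotes the minimum. Thus $m^*=(d/q)^{d/(d+1)}$ and
\begin{equation}\label{opt}
1\le m^*\le(1+1/d)^{d/(d+1)},\qquad W^*=(d+1)/m^*\ge d.
\end{equation}
The optimal number of communities per head is $n^*=1/m^*$.

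Throughout, $C$ and the constants in $O(\cdot)$ are absolute, ``large $d$'' means above an absolute threshold, and
\[
\eps=d^{-1/6},\qquad \chi=\exp(-d^{1/6}/3).
\]
If community $k$ alone cuts its fee by $t\ge0$, the demand for it is
\[
Q_k(t)=\mu\{x: c_k(x)-t\le u(x)\}.
\]
For a small seller in a logit market with unit scale, the corresponding demand is $m_ke^t$.

\begin{definition}
Community $k$ is \emph{elastic} if $Q_k(t)\ge m_k\,e^{(1-30\eps)t}$ for all $t\in[0,\sqrt d\,]$.
\end{definition}

\begin{theorem}\label{logit}
Let $d$ be large. In every arrangement with fees in $[0,2]$, the communities that have $1/2\le m_k\le e^{\sqrt d}$ and are not elastic contain at most a share $\chi$ of the population.
\end{theorem}

The arrangement need not be an equilibrium, and nothing is assumed about the shapes of the communities. The intuition is as follows. Move a member of community $k$ a distance $\eta$ in a well-chosen direction. This adds up to $\eta$ to her distance from $x_k$. It might also take $\eta$ off her distance to the nearest rival, which is the factor of two lost by isoperimetry. But the places that stay far from \emph{all} programs form, locally, a convex set of large Gaussian measure. Isoperimetry holds inside that set, so we can enlarge the community without bringing its members much closer to any rival.

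\section{Extended model}

Now let the population $F$ have a probability density $f$ with compact support $X\subset\R^d$, as in \cite{SSW}. Assume that $f$ is continuous almost everywhere. There are finitely many distinct programs, and we no longer normalize $g$. Equilibrium is defined as before, with masses measured by $F$. The same applies to the stability and entry notions below.

The right size now depends on the location. We compare the size $m(x)$ of agent $x$'s community with
\[
m_g^*(x)=m^*\,m_0(f(x),g),
\]
the size a planner would choose if the density were $f(x)$ everywhere. This is the natural benchmark when $g$ is small, so that there are many communities.

\section{Efficiency and Stability}

We start in the basic model.

\begin{definition}
An equilibrium is \emph{strongly stable} if for each $k$ no set of outsiders of sufficiently small positive mass $s$ can join $k$, at the new fee $g/(m_k+s)$, with a strict gain for each of its members.
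\end{definition}

The newcomers may come from several communities. This is the multilateral form of the notion in \cite{SSW}, which is written there for moves between two communities. Our results need the multilateral form.

\begin{theorem}\label{stable}
\begin{enumerate}
\item[(a)] For every $d\ge2$, every community of a strongly stable equilibrium has size at least $e^{-2/e}m^*>0.47\,m^*$.
\item[(b)] For large $d$, in every strongly stable equilibrium all but a share $\chi$ of the agents live in communities of size at least $(1-31\eps)m^*$. The number of communities per head is at most $(1+C\eps)n^*$.
\item[(c)] For large $d$ and every $m\ge\bigl(1+10\sqrt{\log d/d}\,\bigr)m^*$, there is a strongly stable equilibrium in which all communities have size $m$.
\end{enumerate}
\end{theorem}

So the socially optimal size is asymptotically the exact threshold of stability. Part (c) also shows that migration alone cannot prevent oversized communities. For that we need entry.

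\begin{definition}
An equilibrium is \emph{$\delta$-entry-proof} if for every program $y\in\R^d$ and every fee $p>0$,
\[
p\cdot\mu\{x:|x-y|+p<u(x)\}\le(1+\delta)g.
\]
\end{definition}

In words, a provider whose cost is more than $1+\delta$ times that of the incumbents cannot break even against their current fees.

\begin{theorem}\label{entry}
Let $d$ be large.
\begin{enumerate}
\item[(a)] Let $0\le\delta\le1$. In every strongly stable, $\delta$-entry-proof equilibrium, all but a share $2\chi$ of the agents live in communities with
\[
\Bigl|\frac{m_k}{m^*}-1\Bigr|\le C\sqrt{\delta+\eps\log d}.
\]
The number $n$ of communities per head satisfies the same bound on $|n/n^*-1|$. The per capita cost is at most $\bigl(1+\frac{1+\delta}{d}\bigr)W^*$.
\item[(b)] There is a strongly stable equilibrium that is $\delta$-entry-proof with $\delta=C(\log d)^2/d$.
\end{enumerate}
\end{theorem}

The cost bound is the easy part of (a), and the size bound does not follow from it. Distance dominates total cost in high dimension, so a size that is wrong by a constant factor costs only a fraction of order $1/d$ of $W^*$. The size bound says that total public spending is asymptotically at its first-best level.

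\begin{remark}
Parts (a) and (b) of Theorem \ref{stable} use stability only through inequality \eqref{L} below. That inequality also holds in any price equilibrium with zero profits, where $p_km_k=g$ and $(p_k-t)Q_k(t)\le g$. Hence Salop's excess entry vanishes as $d\to\infty$, for every periodic placement of the firms that admits such an equilibrium.
\end{remark}

The size bounds carry over to the extended model.

\begin{theorem}\label{general}
Fix a large $d$ and a density $f$ as in Section 3. Consider a sequence of strongly stable equilibria with $g\to0$.
\begin{enumerate}
\item[(a)] If the per capita cost tends to zero, then
\[
\limsup F\{x:m(x)<(1-31\eps)m^*_g(x)\}\le\chi.
\]
\item[(b)] If the equilibria are $\delta$-entry-proof for a fixed $\delta\in[0,1]$, then
\[
\limsup F\bigl\{x:|m(x)/m_g^*(x)-1|>C\sqrt{\delta+\eps\log d}\,\bigr\}\le2\chi.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

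The gap between equilibrium and optimal size on the line depends on the fact that a community's rivals stand directly behind its marginal members. When preferences have many dimensions, no arrangement with bounded fees can place the rivals in that way for a substantial share of the population. The private return to growth then matches the social return.

The results have limits. We treat Euclidean distance and a pure fixed cost, without spillovers or congestion. The constants are not optimized, and apart from Theorem \ref{stable}(a) the size bounds are informative only for very large $d$. Existence is proved only for the uniform population, and only with a small positive $\delta$. We do not know whether exactly entry-proof equilibria exist in high dimension.

\section*{Appendix}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, let $Z$ have law $\gamma$, and let $\Phi$ be the normal distribution function. Besides the Brunn--Minkowski inequality we use three standard facts.

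\begin{enumerate}
\item[(G1)] A $\sigma$-Lipschitz function of $Z$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\sigma^2)}$. Also $\Pr(||Z|^2-d|>sd)\le2e^{-s^2d/8}$ for $0<s\le1$.
\item[(G2)] (Gaussian isoperimetry in a convex set \cite{BL,Ca}.) If $K$ is convex, $\gamma(K)>0$ and $\gamma_K=\gamma(\cdot\mid K)$, then $\gamma_K(A+B(h))\ge\Phi(\Phi^{-1}(\gamma_K(A))+h)$ for Borel $A\subset K$ and $h>0$.
\item[(G3)] (Riesz rearrangement \cite{LL}.) For $\sigma>0$, the integral $\int_Y\Pr(y+\sigma Z\in A)\dd\mu(y)$ does not decrease when $Y$ and $A$ are replaced by centred balls of the same masses.
\end{enumerate}
In all proofs $D(x)=\min_j|x-x_j|$.

\begin{proof}[\textbf{Proof of Theorem \ref{logit}}]
Put $\sigma^2=\eps d$ and $\eta=\eps^2d$, so that $\eps\eta=\sqrt d$. Let $\bar D(y)=\E D(y+\sigma Z)$. Call a pair $(y,z)$ \emph{regular} if
\[
|D(y+\sigma z)-\bar D(y)|\le\sqrt d\qquad\text{and}\qquad\bigl||z|^2-d\bigr|\le\eps^2d.
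\]
By (G1), for each $y$ the irregular $z$ have Gaussian measure at most $3e^{-1/(2\eps)}$. Let
\[
b_k=(\mu\otimes\gamma)\{(y,z)\text{ irregular}:\ y+\sigma z\in S_k\}.
\]
Summing over a period gives $\sum b_k\le3e^{-1/(2\eps)}\sum m_k$. So the communities with $b_k>\eps m_k/4$ contain a share at most $12\eps^{-1}e^{-1/(2\eps)}\le\chi$. It remains to show that community $k$ is elastic whenever $b_k\le\eps m_k/4$ and $1/2\le m_k\le e^{\sqrt d}$.

Fix such a $k$. Put $x_k=0$, $S=S_k$ and $m=m_k$. Choose $R$ so that $A=S\cap B(R)$ has mass $\eps m$. Since $(R/d)^d\ge\eps/2$, we have $R\ge d/2$. Define
\[
G(x)=|x|^2-D(x)^2=\max_j\bigl(|x|^2-|x-x_j|^2\bigr).
\]
On $S$ we have $D(x)\le|x|\le D(x)+2$, so $G\le4R$ on $A$. Let $a(y)=\Pr(y+\sigma Z\in A)$. Then $\int a\dd\mu=\eps m$.

\begin{claim}\label{spread}
Let $\alpha=e^{-(1-2\eps)\sigma^2/2}$, $Y_1=\{a>\alpha\}$ and $Y_2=\{|y|>(1+8\eps)R\}$. Then $\int_{Y_i}a\dd\mu\le\eps m/4$ for $i=1,2$.
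\end{claim}

\begin{proof}[Proof of Claim \ref{spread}]
The ball of mass $\eps m$ has radius $r=d(1+O(\eps^3))$. Since $\mu(Y_1)\le\eps m/\alpha$, the ball of mass $\mu(Y_1)$ has squared radius at most
\[
r^2\alpha^{-2/d}=r^2e^{\eps-2\eps^2}\le d^2(1+\eps-\eps^2).
\]
Let $U$ be uniform in $B(r)$ and independent of $Z$. By (G3),
\[
\int_{Y_1}a\dd\mu\le\eps m\,\Pr\bigl(|U+\sigma Z|^2\le d^2(1+\eps-\eps^2)\bigr).
\]
The variable $|U+\sigma Z|^2$ has mean $d^2(1+\eps+O(\eps^3))$ and standard deviation $O(d+\sigma d+\sigma^2\sqrt d)=O(\eps^3d^2)$. By Chebyshev's inequality the probability is $O(\eps^2)$.

For $Y_2$, fix $x\in A$. With probability $1-o(1)$, uniformly in $x$, we have $\sigma^2|Z|^2\le2\eps d^2\le8\eps R^2$ and $2\sigma|\langle x,Z\rangle|\le8\eps R^2$. The latter holds because $\sigma=o(\eps R)$. On this event $|x-\sigma Z|\le(1+8\eps)R$. Integrate over $x\in A$.
\end{proof}

The next claim is the core of the proof. It finds many agents for whom $x_k$ is almost the nearest program.

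\begin{claim}\label{near}
The set $E=\{x:|x|\le R+\eta,\ G(x)\le2R\eta(1+14\eps)\}$ has $\mu(E)\ge m\,e^{(1-4\eps)\eta}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{near}]
Let $A_y=\{z:(y,z)\text{ regular},\ y+\sigma z\in A\}$. By Claim \ref{spread} and the bound on $b_k$,
\begin{equation}\label{good}
\int_{\R^d\setminus(Y_1\cup Y_2)}\gamma(A_y)\dd\mu(y)\ge\eps m/4 .
\end{equation}
Fix $y\notin Y_1\cup Y_2$ with $\gamma(A_y)>0$. Since $D\le R$ on $A$, we have $\bar D(y)\le R+\sqrt d$. The function
\[
M(z)=\sigma^2|z|^2-D(y+\sigma z)^2=\max_j\bigl(-|y-x_j|^2-2\sigma\langle y-x_j,z\rangle\bigr)
\]
is convex. Put $M_0=\sigma^2d-\bar D(y)^2$. If $(y,z)$ is regular, then
\[
|M(z)-M_0|\le d^{3/2}+\sqrt d\,(2R+3\sqrt d)\le5R\sqrt d=5\eps\eta R .
\]
So the convex set $K=\{M\le M_0+5\eps\eta R\}$ contains $A_y$, and $\gamma(K)\ge1/2$.

Let $h=\eta/\sigma=\eps\sigma$. Take $z\in A_y$ and $z'\in K$ with $|z'-z|\le h$. Since $G(y+\sigma z)=|y|^2+2\sigma\langle y,z\rangle+M(z)$, we get
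\[
G(y+\sigma z')\le4R+2|y|\eta+10\eps\eta R\le2R\eta(1+14\eps).
\]
Also $|y+\sigma z'|\le R+\eta$. Hence $y+\sigma z'\in E$.

Write $\gamma_K(A_y)=\Phi(-\beta)$. We have $\gamma_K(A_y)\le2\alpha\le\Phi(-(1-2\eps)\sigma)$, by the usual Gaussian tail estimate and $\eps\sigma^2=d^{2/3}$. Hence $\beta\ge(1-2\eps)\sigma$. Since $(\log\Phi)'(-s)\ge s$, fact (G2) gives
\[
\Pr(y+\sigma Z\in E)\ge\gamma(K)\,\Phi(-\beta+h)\ge\gamma(A_y)\,e^{h(\beta-h)}\ge\gamma(A_y)\,e^{(1-3\eps)\eta}.
\]
Integrating over $y$ and using \eqref{good} gives $\mu(E)\ge\frac{\eps m}{4}e^{(1-3\eps)\eta}\ge me^{(1-4\eps)\eta}$.
\end{proof}

Claim \ref{near} concerns a large fee cut. We pass to small cuts by interpolation. The cells need not be convex, but they are close enough to convex for this purpose. Fix $0<t\le\sqrt d$ and put $\tau=(1-20\eps)t/\eta$, so that $\tau\le\eps$. For $r\in[(1-\eps)R,R]$ let $S^r=\{x\in S:|x|>r\}$.

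\begin{claim}\label{interp}
Every point $x''\in(1-\tau)S^r+\tau E$ satisfies $|x''|>r-3\tau R$ and $c_k(x'')-t\le u(x'')$.
\end{claim}

\begin{proof}[Proof of Claim \ref{interp}]
Write $x''=(1-\tau)x+\tau x'$ with $x\in S^r$ and $x'\in E$. Then
\[
\bigl||x''|-(1-\tau)|x|\bigr|\le\tau|x'|\le2\tau R .
\]
This gives $|x''|>r-3\tau R\ge(1-4\eps)R$.

Fix a rival $j$ and let $\lambda=p_k-p_j\in[-2,2]$. Put
\[
\psi(w)=(|w|+\lambda)^2-|w-x_j|^2=2\lambda|w|+\lambda^2+\phi(w),
\]
where $\phi(w)=|w|^2-|w-x_j|^2$ is affine and $\phi\le G$. Since $0\le|x|+\lambda\le|x-x_j|$, we have $\psi(x)\le0$. Therefore
\[
\psi(x'')\le(1-\tau)\psi(x)+\tau\bigl(4|x'|+4+G(x')\bigr)\le2\tau R\eta(1+15\eps)\le2tR(1-5\eps).
\]
If $c_k(x'')-t>c_j(x'')$, then $0\le|x''-x_j|<|x''|+\lambda-t$. This gives
\[
\psi(x'')>2t\,(|x''|+\lambda-t/2)\ge2tR(1-5\eps),
\]
a contradiction.
\end{proof}

Let $s=(1-24\eps)t$. We have $(1-\eps)m\le\mu(S^r)\le m$. By Brunn--Minkowski and Claim \ref{near},
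\[
\mu\bigl((1-\tau)S^r+\tau E\bigr)\ge\mu(S^r)\,(\mu(E)/m)^\tau\ge\mu(S^r)\,e^{s}.
\]
By Claim \ref{interp}, this set is counted in $Q_k(t)$ and is disjoint from $S\cap B(r-3\tau R)$. Hence
\[
Q_k(t)\ge m+(1-\eps)m(e^s-1)-\mu\{x\in S:r-3\tau R<|x|\le r\}.
\]
Average over $r\in[(1-\eps)R,R]$. The mean of the subtracted term is at most
\[
\frac{3\tau R}{\eps R}\,\mu(A)=3\tau m\le\eps tm\le2\eps m(e^s-1).
\]
By convexity of the exponential,
\[
Q_k(t)/m\ge1+(1-3\eps)(e^s-1)\ge e^{(1-3\eps)s}\ge e^{(1-30\eps)t}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{stable}}]
Let $\underline L_k$ and $\overline L_k$ be the lower and upper limits of $(Q_k(t)-m_k)/t$ as $t\downarrow0$. The following is the multilateral counterpart of the stability criterion in \cite{SSW}.

\begin{claim}\label{crit}
In a strongly stable equilibrium,
\begin{equation}\label{L}
\underline L_k\le m_k^2\quad\text{for all }k.
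\end{equation}
Conversely, an equilibrium with $\overline L_k<m_k^2$ for all $k$ is strongly stable.
\end{claim}

\begin{proof}[Proof of Claim \ref{crit}]
Suppose $\underline L_k>L>m_k^2$. For small $t$ there is a set of outsiders of mass exactly $Lt$ on which $c_k-u\le t$. Their arrival lowers the fee by $Lt/(m_k(m_k+Lt))>t$, so all of them gain.

Conversely, a group of mass $s$ lowers the fee by less than $s/m_k^2$. If all its members gain, then $s\le Q_k(s/m_k^2)-m_k$. This is impossible for small $s$ when $\overline L_k<m_k^2$.
\end{proof}

(a) The function $c_k-u$ is 2-Lipschitz, so $Q_k(t)\ge\mu(S_k+B(t/2))$. Brunn--Minkowski gives $Q_k(t)^{1/d}\ge m_k^{1/d}+t/(2d)$, and so $\underline L_k\ge m_k^{1-1/d}/2$. By \eqref{L},
\begin{equation}\label{half}
m_k\ge2^{-d/(d+1)}>1/2,\qquad p_k<2 .
\end{equation}
With $s=1+1/d$, the bound \eqref{opt} gives $m_k/m^*\ge(2s)^{-1/s}\ge e^{-2/e}$.

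(b) By \eqref{half}, Theorem \ref{logit} applies. So all but a share $\chi$ of the agents live in communities that are elastic or larger than $e^{\sqrt d}$. An elastic community has $\underline L_k\ge(1-30\eps)m_k$. By \eqref{L} and \eqref{opt}, its size is at least $1-30\eps\ge(1-31\eps)m^*$. The number of communities per head is the population mean of $1/m_k$, which is at most $(1-30\eps)^{-1}+2\chi$.

(c) Put $\zeta=10\sqrt{\log d/d}$, $T=20\log d$ and $\kappa=(\log d)^2/d$. We use the following claim, which is proved at the end of the Appendix.

\begin{claim}\label{lattice}
For large $d$ there is a lattice $\Lambda$, with one point per unit mass, that has the following properties when its points are the programs and all fees are equal.
\begin{enumerate}
\item[(i)] $\overline L_k\le1+\zeta$.
\item[(ii)] For every $y\in\R^d$, the mass $H_y(t)=\mu\{x:|x-y|<D(x)+t\}$ is at most $(1+C\kappa)e^t$ for $-T\le t\le1$, and at most $d^4e^t$ for all $t$.
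\end{enumerate}
\end{claim}

Let $m\ge1+\zeta$. Dilate $\Lambda$ by $m^{1/d}$ and charge the fee $1/m$. This is an equilibrium with all sizes equal to $m$, and $\overline L_k\le(1+\zeta)m^{1-1/d}<m^2$. By Claim \ref{crit} it is strongly stable. Since $m^*\ge1$, this proves (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{entry}}]
(a) Let an entrant charge the fee 1, and average its revenue over all programs $y$ in a period. By Fubini's theorem,
\begin{equation}\label{avg}
\text{the population mean of }\bigl((u-1)_+/d\bigr)^d\text{ is at most }1+\delta .
\end{equation}
The per capita cost is the mean of $u$. By Jensen's inequality it is at most $1+d(1+\delta)^{1/d}\le d+1+\delta$. With \eqref{opt} this proves the cost bound.

By \eqref{avg}, the agents with $u>d+1+\sqrt d/2$ form a share at most $e^{-\sqrt d/3}$. Each community has at most $e^{1+\sqrt d/2}$ other members. So communities larger than $e^{\sqrt d}$ contain a share at most $e^{-\sqrt d/3}+e^{1-\sqrt d/2}\le\chi$. By \eqref{half} and Theorem \ref{logit}, all but a share $2\chi$ of the agents live in elastic communities.

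Fix an elastic community $k$. Let $v=8\log d$, and let an entrant charge the fee 1 at the random program $y=x_k+\sqrt v\,Z$. Consider an agent $x$ with $\rho=|x-x_k|\ge(1-\eps)d$. Put $N=\langle Z,x-x_k\rangle/\rho$, a standard normal variable. On the event $|Z|^2\le(1+\eps)d$, concavity of the square root gives
\[
|x-y|\le\rho-\sqrt v\,N+\frac{v|Z|^2}{2\rho}\le\rho-\sqrt v\,N+\frac v2+2\eps v .
\]
On this event she joins the entrant whenever
\[
c_k(x)-u(x)<Y:=b-v/2+\sqrt v\,N,\qquad b=p_k-1-2\eps v\in[-2,1].
\]
The law of $Y$ does not depend on $x$. If $c_k(x)-u(x)\le v$, the displayed inequality has probability at least $\Phi(-2\sqrt v)\ge d^{-17}$. The event $|Z|^2>(1+\eps)d$ has probability at most $2e^{-\eps^2d/8}$, which is much smaller. So she joins with probability at least $(1-\eps)\Pr(c_k(x)-u(x)\le Y\le v)$.

The agents with $\rho<(1-\eps)d$ have mass at most $e^{-\eps d}$. Integrating over $x$, the entrant's expected revenue is at least
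\[
(1-\eps)\,\E\bigl[Q_k(Y);\,0\le Y\le v\bigr]-e^{-\eps d}.
\]
Since $k$ is elastic, the expectation is at least
\[
m_ke^{-30\eps v}\,\E[e^Y;\,0\le Y\le v]=m_ke^{b-30\eps v}\Pr\bigl(0\le b+v/2+\sqrt v\,N\le v\bigr).
\]
The last probability is $1-O(1/d)$. Entry-proofness therefore yields
\[
m_k\,e^{1/m_k-1}\le(1+\delta)(1+C\eps\log d).
\]
The function $\log m+1/m-1$ vanishes only at $m=1$, has second derivative 1 there, and tends to infinity at both ends of $(0,\infty)$. Hence $|m_k-1|\le C\sqrt{\delta+\eps\log d}$, and \eqref{opt} gives the size bound. The bound on $n$ follows by averaging $1/m_k$, which never exceeds 2.

(b) Take the equilibrium from the proof of Theorem \ref{stable}(c) with $m=1+\zeta$. Put $\ell=m^{1+1/d}=1+O(\zeta)$. An entrant with fee $p>0$ undercuts the incumbents by $m^{1/d}t$, where $t=(1-mp)/\ell\le1$. By scaling, its revenue is $(1-\ell t)H_y(t)$ for some $y$.

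For $t<-T$, Claim \ref{lattice} bounds the revenue by $(1+2|t|)d^4e^t<1$. For $t\ge-T$ it bounds the revenue by
\[
(1+C\kappa)\max_t\,(1-\ell t)e^t=(1+C\kappa)\,\ell e^{1/\ell-1}=1+O(\kappa+\zeta^2).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
In both cases $\sup_Xu\to0$. To see this, fix $r>0$. By compactness, the balls of radius $r$ centred in $X$ have $F$-mass at least some $\iota>0$. If $u(y)>3r$ at a point $y\in X$, then $u>2r$ on the ball about $y$. So the per capita cost is at least $2r\iota$, and an entrant at $y$ with fee $r$ collects at least $r\iota$. For small $g$ this contradicts the hypothesis of (a) or of (b).

Fix $\theta>0$, small in terms of $d$. All but $\theta$ of the population lies in finitely many non-overlapping closed cubes, on each of which $f$ is within a factor $1\pm\theta$ of a positive constant. Fix one such cube $J$. Take strictly nested concentric cubes $J'\subset J''\subset J$, with $J''$ half-open and with $J'$ filling a fraction $1-\theta$ of $J$. Let $\mu$ be the uniform measure with that constant density, and pass to the units of Section 2. In these units the sides of the cubes tend to infinity, and $\sup_Xu$ is negligible compared with them.

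Let $x_k\in J''$ and $t\le\sqrt d$. The set $\{x\in\R^d:c_k-t\le u\}$ is star-shaped about $x_k$, because $u$ is 1-Lipschitz. Its points in $X$ lie within $\sup_Xu+\sqrt d$ of $x_k$. So for small $g$ the whole set lies in $J$, where $F$ and $\mu$ agree up to a factor $1\pm\theta$. The proof of Claim \ref{crit} then gives \eqref{L} for the $\mu$-masses, up to a factor $1+O(\theta)$. As in \eqref{half}, it follows that $\mu(S_k)\ge1/2$ and $p_k\le2$ if $\theta$ is small enough.

Now keep only the programs in $J''$, and repeat them periodically with their fees. For small $g$ this does not change $u$ on a fixed cube strictly between $J'$ and $J''$. By star-shapedness, it does not change the sets above for any $x_k\in J'$. Theorem \ref{logit} applies to the periodic arrangement. So among the communities with programs in $J'$ and $\mu$-mass at most $e^{\sqrt d}$, those that are not elastic have total $\mu$-mass at most $\chi\mu(J)$.

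The lower bound on the size of an elastic community used only \eqref{L}. The entry argument for it counted only agents with $c_k-u\le8\log d$, all of whom lie in $J$. Both therefore remain valid, up to factors $1+O(\theta)$. In case (b), averaging the entrant's program over $J$ gives
\[
\int_{J''}\bigl((u-1)_+/d\bigr)^d\dd\mu\le3\mu(J).
\]
This replaces \eqref{avg} and excludes communities larger than $e^{\sqrt d}$ as before.

Finally, the agents in $J$ whose program lies outside $J'$ make up a fraction $O(\theta)+o(1)$ of $F(J)$. Sum over the cubes, let $g\to0$, and then let $\theta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim \ref{lattice}}]
Draw $\Lambda$ from the Haar--Siegel measure on lattices with one point per unit mass. We use three published results.
\begin{enumerate}
\item[(R1)] (Siegel \cite{Si}.) $\E\sum_{w\in\Lambda\setminus\{0\}}h(w)=\int h\dd\mu$ for measurable $h\ge0$.
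\item[(R2)] (Rogers \cite{R}; see \cite[Theorem 2.3]{ORW}.) Let $v\le v_0=\frac d4\log\frac{27}{16}-3\log d$. The expected share of space left uncovered by balls of mass $v$ centred at the points of $\Lambda$ is within $Ce^{-v_0}$ of $e^{-v}$.
\item[(R3)] (\cite[Corollary 1.4]{ORW}.) With probability tending to 1 exponentially fast in $d$, balls of mass $Cd^3$ centred at the points of $\Lambda$ cover $\R^d$.
\end{enumerate}
A bar denotes the mean over $x\in\R^d/\Lambda$. Let $V(x)=(D(x)/d)^d$. The share of $x$ with $V\le v$ is at most $v$, so $\bar V\ge1/2$. On the event in (R3) we have $V\le Cd^3$, and so $D\le\rho_0:=d+4\log d$. Integrating (R2) over $v$, with the case $v=v_0$ used for all larger $v$, shows that the expectation of $\bar V$ restricted to this event is at most $1+1/d$.

Let $N(x,v)$ count the lattice points in the ball $B$ of mass $v$ centred at $x$. The mean over $x$ of $N(x,v)^2$ is $\sum_{w\in\Lambda}\mu(B\cap(B+w))$. By (R1), the mean of $(N(x,v)-v)^2$ thus has expectation $v$. Since $N$ is monotone in $v$,
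\[
\Xi(x):=\sup_{v\ge0}\frac{|N(x,v)-v|}{(1+v)^{3/4}}\le C+C\sup_{i\in\mathbb N}\frac{|N(x,i^4)-i^4|}{i^3}.
\]
The mean square of the last supremum has expectation at most $\sum i^{-2}$. So $\bar\Xi\le Cd$ with probability at least $1-1/d$.

For $w\in\Lambda\setminus\{0\}$ write $s_w=|w|/\rho_0$, and put
\[
\Sigma=\sum_{s_w^2\le2-\zeta}2d^4s_w^{-1}(1-s_w^2/4)^{(d-1)/2}.
\]
We have $(\rho_0/d)^d\le d^4$ and $s^2(1-s^2/4)=1-(2-s^2)^2/4$. So (R1) gives
\[
\E\Sigma\le2d^9\int_0^{\sqrt{2-\zeta}}s^{d-2}(1-s^2/4)^{(d-1)/2}\dd s\le4d^9(1-\zeta^2/4)^{(d-2)/2}\le4d^{-3}.
\]
The events $V\le Cd^3$, $\bar\Xi\le Cd$ and $\Sigma\le1/d$ hold together with probability at least $1-3/d$. Hence we can fix a lattice that satisfies all three and has $\bar V\le1+5/d$.

(i) For a unit vector $\nu$, let $\rho\nu$ be the boundary point of the Voronoi cell of $0$. It lies on the facet of some lattice vector $w=w(\nu)$, so $2\rho\langle\nu,w\rangle=|w|^2$. For small $t$, the inequality $\xi-t\le|\xi\nu-w|$ implies $\xi\le\rho/(1-2\rho t/|w|^2)$. Integrate in polar coordinates, with $\dd\nu$ the uniform probability measure on the sphere, and differentiate at $t=0$:
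\[
\overline L_k\le\int\Bigl(\frac\rho d\Bigr)^d\frac{2d\rho}{|w|^2}\dd\nu\le\int\Bigl(\frac\rho d\Bigr)^d\frac2{s_w^2}\dd\nu .
\]
The directions with $s_w^2>2-\zeta$ contribute at most $2/(2-\zeta)$. The cone from $0$ over the facet of $w$ has height $|w|/2$, and its base lies in a disc of radius $\rho_0(1-s_w^2/4)^{1/2}$. Its mass is thus at most $d^4s_w(1-s_w^2/4)^{(d-1)/2}$, and the remaining directions contribute at most $\Sigma$. The total is at most $1+\zeta$.

(ii) The bound $H_y(t)\le d^4e^t$ follows from $D\le\rho_0$. For the sharper bound, put
\[
P_y(t)=\mu\{x:|x-y|^2-D(x)^2\le2dt\}.
\]
The function $|x-y|^2-D(x)^2$ is convex in $x$. So $P_y$ is log-concave, by Brunn--Minkowski. For $t\ge0$, folding $\R^d$ onto $\R^d/\Lambda$ shows that $P_y(t)$ is the mean of $N(x-y,v_t(x))$, where
\[
v_t(x)=\bigl((D(x)^2+2dt)/d^2\bigr)^{d/2}.
\]
Let $t\in\{T,2T\}$. Where $D\ge d-T$ we have $v_t=Ve^t(1+O(\kappa))$. Elsewhere both $v_t$ and $Ve^t$ are at most $2e^{t-T}$. Also $v_t\le Cd^3e^t$ everywhere. So replacing $N(x-y,v_t(x))$ by $v_t(x)$ changes the mean by at most
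\[
C\,\bar\Xi\,(d^3e^t)^{3/4}\le Cd^{-7/4}e^t.
\]
Hence $\log P_y(t)=\log\bar V+t+O(\kappa)$ at $t=T$ and at $t=2T$, uniformly in $y$. To the left of $T$, the concave function $\log P_y$ lies below the line through these two values. Therefore
\[
P_y(t)\le(1+O(\kappa))\,e^t\qquad(-T\le t\le T).
\]
Now let $-T\le t\le1$ and $|x-y|<D(x)+t$. If $D(x)\ge d-T$, then $|x-y|^2-D(x)^2\le2dt+3T^2$. Otherwise $|x-y|<d-T+t$. It follows that
\[
H_y(t)\le P_y(t+2T^2/d)+e^{t-T}\le(1+O(\kappa))\,e^t.\qedhere
\]
\end{proof}

\end{document}
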